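\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\SL}{SL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{No-Regret Learning in Games via Losslessness:\\ Which Games are Poincar\'e Recurrent?}
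\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung and Piliouras proved that convex combinations of Follow-the-Regularized-Leader (FTRL) dynamics are Poincar\'e recurrent in graphical constant-sum games with a fully-mixed Nash equilibrium. Legacci et al.\ later proved recurrence of FTRL in all harmonic games. We show that recurrence needs neither a regularizer nor convexity. Every no-regret dynamic whose strategy is a continuous function of cumulative payoffs is lossless, and all such dynamics are recurrent in a class of games that strictly contains the harmonic games.

For two agents we prove a matching converse. A two-agent game with at most one fully-mixed Nash equilibrium is recurrent under all these dynamics if and only if it has such an equilibrium and is a rescaled zero-sum game. The main step is a construction of smooth no-regret dynamics that drive an open set of initial states to the boundary of the strategy space. It applies to games arbitrarily close to zero-sum.
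\end{abstract}

\begin{figure}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
& \textbf{learning dynamics} & \textbf{games} & \textbf{converse}\\
\hline
\cite{CP21} & convex combinations & graphical constant-sum, & --\\
& of FTRL & with a fully-mixed equilibrium & \\
\hline
\cite{LMPPP24} & FTRL & harmonic & --\\
\hline
this paper & all no-regret dynamics & rigid (strictly more & two agents, at most one\\
& of the form $x=f(q)$ & general than harmonic) & fully-mixed equilibrium\\
\hline
\end{tabular}
\caption{Poincar\'e recurrence theorems for learning from cumulative payoffs $q$.}
\end{figure}

\section{Introduction}

A no-regret guarantee concerns a learner's average payoff, and says little about the strategies she plays from day to day. In zero-sum games these strategies may never settle. Piliouras and Shamma~\cite{PS14} showed that Replicator Dynamic is \emph{Poincar\'e recurrent} in network zero-sum games with a fully-mixed equilibrium: almost every trajectory keeps coming back arbitrarily close to its starting point. Mertikopoulos, Papadimitriou and Piliouras~\cite{MPP18} extended this to FTRL.

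Control theory offers an explanation. Building on Fox and Shamma~\cite{FS13}, Cheung and Piliouras~\cite{CP21} treated a learning dynamic as an operator that converts cumulative payoffs to a mixed strategy. They showed that FTRL operators and their convex combinations are \emph{lossless}, meaning that they store exactly the payoff they receive. Coupling them with a lossless game yields a constant-of-motion, and hence recurrence. On the side of games, the most general result we know is due to Legacci et al.~\cite[Theorem~2]{LMPPP24}. Extending~\cite{LMP24}, they proved that FTRL is recurrent in all \emph{harmonic} games~\cite{CMOP11,APSV22}.

These theorems start from a convex regularizer, and obtain low regret and recurrence as two separate consequences of it. This suggests a first question.
\begin{quote}
\emph{For agents who learn from cumulative payoffs, is the no-regret property itself enough to force recurrence?}
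\end{quote}
The theorems also give only sufficient conditions on the game. When the constant-of-motion is lost, their proofs fail. But the dynamic still preserves volume, so recurrence might survive. This leads to a second question.
\begin{quote}
\emph{Which games are recurrent no matter which of these no-regret dynamics the agents use?}
\end{quote}

\paragraph{Our Contributions.}
We work in the model of~\cite{CP21}. We first show that a learning dynamic has no regret exactly when it is lossless with a storage function asymptotic to the maximum cumulative payoff (Theorem~\ref{thm:noregret}). The storage function need not be convex.

We then prove that all no-regret dynamics are recurrent in all \emph{rigid} games (Theorem~\ref{thm:recurrence}). Rigidity is a condition on coarse correlated equilibria. It holds in every harmonic game, and also in some non-harmonic games that mix competition with coordination (Example~\ref{ex:rigid}). This extends the recurrence theorems of~\cite{CP21} and~\cite{LMPPP24}, enlarging both the dynamics and the games.

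Our main technical result is the converse for two agents (Theorem~\ref{thm:characterization}). Consider the two-agent games with at most one fully-mixed equilibrium, which include generic games. Among them, recurrence under all no-regret dynamics holds precisely for the rescaled zero-sum games with a fully-mixed equilibrium. Since recurrence is an almost-everywhere statement, one escaping trajectory would not refute it. We construct dynamics under which an open set of trajectories escapes (Theorem~\ref{thm:escape}).

Several earlier ideas enter. Learners given by gradients of potentials were studied by Hart and Mas-Colell~\cite{HM01} and by Gofer and Mansour~\cite{GM16}. Exploiting a non-gradient learner by repeating a payoff cycle is a known device; see~\cite{BKPPV26} for a recent use. Rigidity is a condition on the \emph{reduced Hannan set} of Viossat and Zapechelnyuk~\cite{VZ13}, and the passage from bounded orbits to recurrence follows~\cite{MPP18}.

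The closest converse we know is due to Hofbauer and Hopkins~\cite{HH05}: a mixed equilibrium of a two-agent game is asymptotically stable under all perturbed best-response dynamics only if the game is equivalent to a zero-sum game. That is a local property, whereas local instability is compatible with recurrence. Our construction borrows two ideas from smooth dynamics, namely turning approximate orbits into true ones~\cite{BC04} and prescribing the derivative along an orbit~\cite{Fra71}. Those results do not apply here, because we may only change one function of each agent's own state. We prove the versions we need.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:lossless} characterizes no-regret dynamics. Section~\ref{sec:recurrence} proves recurrence in rigid games. Section~\ref{sec:converse} presents the converse. The proofs omitted from these sections are given in full in the appendix.

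\section{Preliminary}\label{sec:prelim}

Let $\Delta^n$ be the probability simplex over $n\ge2$ actions, $\one$ the all-ones vector, and $|\cdot|$ the Euclidean norm. Let $\Pi$ be the orthogonal projection onto the vectors whose entries sum to zero. Smooth means $C^\infty$.

\paragraph{Learning Dynamic and Regret.}
A \emph{learning dynamic} is specified by a continuous \emph{conversion function} $f:\rr^n\to\Delta^n$. Given payoffs $p(t)\in\rr^n$, it evolves by
\begin{equation}\label{eq:dynamic}
q(0)=q^0,\qquad \dot q(t)=p(t),\qquad x(t)=f(q(t)).
\end{equation}
Its regret at time $T$ is
\[
\Reg(T)=\max_a\int_0^T p_a(t)\dd t-\int_0^T\inner{x(t)}{p(t)}\dd t.
\]
The dynamic is \emph{no-regret} if $\limsup_{T\to\infty}\Reg(T)/T\le0$ for every $q^0$ and every bounded piecewise continuous $p$. It \emph{guarantees constant regret} if $\Reg(T)$ has an upper bound depending only on $q^0$.

FTRL with regularizer $h$ has $f=\nabla h^*$, where $h^*(q)=\max_{x\in\Delta^n}\{\inner qx-h(x)\}$. Replicator Dynamic is the case $h^*(q)=\log\sum_a e^{q_a}$. FTRL dynamics and their convex combinations guarantee constant regret~\cite{CP21}. All dynamics in this paper have the form~\eqref{eq:dynamic}. This matters, since learners with additional memory can have constant regret and still converge in zero-sum games~\cite{APS25}.

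\paragraph{Losslessness.}
Following~\cite{CP21}, a learning dynamic is \emph{lossless} via a \emph{storage function} $E:\rr^n\to\rr$ if
\[
E(q(T))=E(q^0)+\int_0^T\inner{x(t)}{p(t)}\dd t
\]
always holds, or equivalently if $f=\nabla E$. It is \emph{finitely lossless} if, in addition, $E(q)-q_a$ is bounded below for every action $a$. A lossless dynamic has $\inner{\nabla E}{\one}=1$, and so
\begin{equation}\label{eq:shift}
E(q+s\one)=E(q)+s,\qquad f(q)=f(\Pi q).
\end{equation}

\paragraph{Dynamical Game System.}
A game has $m$ agents. Agent $i$ has $n_i$ actions and a payoff function $u_i$, extended multilinearly to mixed strategies. Her payoff vector $p_i(x)$ has entries $p_{ia}(x)=u_i(a,x_{-i})$. A \emph{dynamical game system} (DGS) couples the game with one learning dynamic per agent:
\[
\dot q_i=p_i(x),\qquad x_i=f_i(q_i).
\]
We assume that every initial state determines a unique solution on $\rr$. This is automatic when the $f_i$ are locally Lipschitz. The DGS is \emph{Poincar\'e recurrent} if, for Lebesgue-almost every initial state, there are times $t_k\to\infty$ with $x(t_k)\to x(0)$.

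\section{No Regret Implies Losslessness}\label{sec:lossless}

\begin{theorem}\label{thm:noregret}
A learning dynamic is no-regret if and only if it is lossless via a storage function satisfying
\begin{equation}\label{eq:asymptotic}
E(q)=\max_a q_a+o(|q|)\qquad\text{as }|q|\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
For any lossless dynamic,
\begin{equation}\label{eq:regret}
\Reg(T)=\max_a\big(q_a(T)-q^0_a\big)-E(q(T))+E(q^0).
\end{equation}
Bounded payoffs give $|q(T)|=O(T)$, so~\eqref{eq:asymptotic} implies $\Reg(T)=o(T)$.

Conversely, suppose the dynamic is no-regret, and take $q^0=0$. Suppose that $\oint\inner{f(q)}{\mathsf dq}\ne0$ on some closed polygonal path through $0$. Orient the path so that this integral is negative, and let $q$ traverse it repeatedly at unit speed. The cumulative payoff of each action stays bounded, while that of the learner decreases linearly. This is a contradiction. Hence all these integrals vanish, and $f=\nabla E$ for a $C^1$ function $E$ with $E(0)=0$.

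Since $\nabla E\in\Delta^n$, we have $E(q)\le\max_aq_a$. Applying~\eqref{eq:regret} to a constant payoff $p$ now gives $E(Tp)/T\to\max_ap_a$. The functions $p\mapsto E(Tp)/T$ are $1$-Lipschitz, so the convergence is uniform on the unit sphere. This is~\eqref{eq:asymptotic}.
\end{proof}

Every value of $q(T)$ is attainable in~\eqref{eq:regret}. This gives the next corollary, which was proved in~\cite{CP21} under the assumption of losslessness.

\begin{corollary}
A learning dynamic guarantees constant regret if and only if it is finitely lossless.
\end{corollary}

\begin{example}
Let $g:\rr\to[0,1]$ be smooth, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The storage function $E(q)=q_2+\int_0^{q_1-q_2}g$ satisfies~\eqref{eq:asymptotic}, so it defines a no-regret dynamic. If $g$ approaches its limits slowly, the regret is unbounded. If $g$ is locally constant outside $[-1,1]$ but is not monotone, the dynamic is finitely lossless and $E$ is not convex. It is then neither FTRL nor a convex combination of FTRL dynamics. In particular, finitely lossless dynamics form a strictly larger family than FTRL, as expected in~\cite{CP21}.
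\end{example}

\section{Rigid Games and Poincar\'e Recurrence}\label{sec:recurrence}

\paragraph{Rigid Games.}
For a probability distribution $\sigma$ on action profiles, let
\[
r_{ia}(\sigma)=\mathbb E_{s\sim\sigma}\big[u_i(a,s_{-i})-u_i(s)\big],
\]
and let $r(\sigma)$ be the vector of these numbers. Thus $\sigma$ is a coarse correlated equilibrium when $r(\sigma)\le0$. A game is \emph{harmonic} if there are weights $\mu_{ia}>0$ such that $\sum_{i,a}\mu_{ia}r_{ia}(\sigma)=0$ for all $\sigma$. By linearity, it suffices to check this on pure profiles.

A graphical constant-sum game with a fully-mixed equilibrium $x^*$ satisfies $\sum_i\inner{x_i-x_i^*}{p_i(x)}=0$ for all $x$; this is the losslessness of its game operator in~\cite{CP21}. Such a game is therefore harmonic, with $\mu=x^*$.

\begin{definition}
A game is \emph{rigid} if every distribution $\sigma$ with $\max_ar_{ia}(\sigma)=0$ for each agent $i$ satisfies $r(\sigma)=0$.
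\end{definition}

\begin{proposition}\label{pr:harmonic}
Every harmonic game is rigid.
\end{proposition}

\begin{proof}
If $r(\sigma)\le0$ and $\inner\mu{r(\sigma)}=0$ with $\mu>0$, then $r(\sigma)=0$.
\end{proof}

\begin{example}\label{ex:rigid}
Three agents choose $s_i\in\{-1,1\}$. Agent 1 plays Matching Pennies with agent 2, and a coordination game of stake $b\in(0,1)$ with agent 3:
\[
u_1=s_1s_2+b\,s_1s_3,\qquad u_2=-s_1s_2,\qquad u_3=b\,s_1s_3.
\]
If $\max_ar_{ia}(\sigma)=0$ for each $i$, then
\[
\mathbb E[s_1s_2]+b\,\mathbb E[s_1s_3]=|\mathbb E[s_2+bs_3]|,\qquad
-\mathbb E[s_1s_2]=|\mathbb E s_1|=\mathbb E[s_1s_3].
\]
Hence $|\mathbb E[s_2+bs_3]|=-(1-b)|\mathbb Es_1|$, and both sides vanish. Each agent's two actions then have equal expected payoffs, so $r(\sigma)=0$. Thus the game is rigid.

Now let $s_1,s_2$ be independent and uniform, and let $s_3=s_1$. The entries $r_{ia}$ of the three agents are $-b$, $0$ and $-b$ respectively. Thus the game is not harmonic.
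\end{example}

\paragraph{Poincar\'e Recurrence in DGS.}
We use Poincar\'e's theorem in the following form. If a volume-preserving homeomorphism of a Euclidean space maps a compact set into itself, then almost every point of that set is the limit of a subsequence of its forward iterates.

\begin{theorem}\label{thm:recurrence}
Consider a DGS in which (1) every agent uses a no-regret learning dynamic, and (2) the game is rigid. Then $\Pi q_i(t)$ is bounded on $t\ge0$ for every agent and every initial state, and the DGS is Poincar\'e recurrent.
\end{theorem}

\begin{proof}
Let $E_i$ be the storage functions given by Theorem~\ref{thm:noregret}. Put $R_i=q_i-E_i(q_i)\one$ and $R=(R_1,\dots,R_m)$. Viewing $x(t)$ as a product distribution, losslessness gives $\dot R=r(x(t))$. Hence $R(t)-R(0)$ lies in the cone $\{c\,r(\sigma):c\ge0,\ \sigma\text{ a distribution}\}$. This cone is convex and finitely generated, so it is closed.

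By~\eqref{eq:shift}, $E_i(R_i)=0$. By~\eqref{eq:asymptotic}, for each $\ep>0$ there is then a constant $C_\ep$ with
\[
\big|\max_aR_{ia}\big|\le\ep|R_i|+C_\ep .
\]
Suppose that $|R(t_k)|\to\infty$. A subsequence of $R(t_k)/|R(t_k)|$ converges to a unit vector $c\,r(\sigma)$, and the inequality gives $\max_ar_{ia}(\sigma)=0$ for each $i$. This contradicts rigidity. So $R$ is bounded, and so is $z_i:=\Pi q_i=\Pi R_i$.

By~\eqref{eq:shift}, the vector $z=(z_1,\dots,z_m)$ obeys the autonomous system
\begin{equation}\label{eq:reduced}
\dot z_i=\Pi p_i\big(f_1(z_1),\dots,f_m(z_m)\big).
\end{equation}
The right-hand side does not depend on $z_i$, so the flow $\Phi_t$ preserves volume (Appendix~\ref{app:volume}). The sets $\{z:\sup_{t\ge0}|\Phi_t(z)|\le k\}$, $k\in\mathbb N$, are compact and are mapped into themselves by $\Phi_1$. We have just shown that they cover the space. Poincar\'e's theorem therefore gives recurrence of almost every $z$. Since $x$ is a continuous function of $z$, the DGS is recurrent.
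\end{proof}

\section{A Characterization of Recurrent Two-Agent Games}\label{sec:converse}

Let $m=2$, and write $p_1=A^{12}x_2$ and $p_2=A^{21}x_1$. Let $Z_i=\Pi\rr^{n_i}$, and define
\[
A=\Pi A^{12}|_{Z_2}:Z_2\to Z_1,\qquad B=\Pi A^{21}|_{Z_1}:Z_1\to Z_2 .
\]
The game is \emph{rescaled zero-sum} if $B=-\kappa A\trans$ for some $\kappa>0$. If $x^*$ is a fully-mixed equilibrium and $\xi_i=x_i-x_i^*$, then~\eqref{eq:reduced} reads
\begin{equation}\label{eq:two}
\dot z_1=A\xi_2,\qquad \dot z_2=B\xi_1 .
\end{equation}
Moving $x^*$ slightly along $\ker B\times\ker A$ produces further equilibria. So if $x^*$ is the only fully-mixed equilibrium, then $A$ and $B$ are injective. In that case $n_1=n_2$ and both maps are invertible.

\begin{theorem}\label{thm:characterization}
For a two-agent game with at most one fully-mixed Nash equilibrium, the following are equivalent.
\begin{enumerate}
\item[(i)] Every DGS formed by this game and no-regret learning dynamics is Poincar\'e recurrent.
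\item[(ii)] The game is rigid.
\item[(iii)] The game is harmonic.
\item[(iv)] The game is rescaled zero-sum and has a fully-mixed Nash equilibrium.
\end{enumerate}
\end{theorem}

The difficult case is the following.

\begin{theorem}\label{thm:escape}
Suppose a two-agent game has exactly one fully-mixed Nash equilibrium, and $B$ is not a scalar multiple of $A\trans$. Then there are no-regret learning dynamics, with smooth and fully-mixed conversion functions, such that from a nonempty open set of initial states the distance from each $x_i(t)$ to the boundary of $\Delta^{n_i}$ tends to zero.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:characterization}]
Under (iv) we have $\kappa\inner{\xi_1}{A\xi_2}+\inner{\xi_2}{B\xi_1}=0$, which is (iii) with $\mu=(\kappa x_1^*,x_2^*)$. Proposition~\ref{pr:harmonic} and Theorem~\ref{thm:recurrence} give (iii)$\Rightarrow$(ii)$\Rightarrow$(i).

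Now suppose (iv) fails. We refute (i) in three cases. In the first two, both agents use Replicator Dynamic, so $x$ is fully mixed and $z_i=\Pi\log x_i$ depends continuously on it.

If there is no fully-mixed equilibrium, then without loss of generality no positive vector lies in the kernel of $\Pi A^{12}$. By Stiemke's theorem of the alternative, there is a $y$ for which $y\trans\Pi A^{12}$ is nonnegative and nonzero. Then $\inner y{z_1}$ increases strictly, and no trajectory recurs.

Next suppose there is a fully-mixed equilibrium and $B=\kappa A\trans$ with $\kappa>0$. We have $\dot\xi_i=H_i\dot z_i$, where $H_i=\diag(x_i)-x_ix_i\trans$ is positive definite on $Z_i$. Away from the equilibrium,
\[
\frac{\mathsf d}{\mathsf dt}\inner{\xi_1}{A\xi_2}=\inner{\dot z_1}{H_1\dot z_1}+\kappa^{-1}\inner{\dot z_2}{H_2\dot z_2}>0,
\]
so only the equilibrium recurs.

Since $B$ is invertible whenever the equilibrium exists, the remaining case is that of Theorem~\ref{thm:escape}. There, an open set of trajectories starts at fully-mixed strategies and tends to the boundary.
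\end{proof}

The proof of Theorem~\ref{thm:escape} has three parts.
\begin{itemize}
\item The forms $\inner{\xi_1}{A\xi_2}$ and $\inner{\xi_2}{B\xi_1}$ are linearly independent, so small correlated oscillations of the strategies change the two agents' payoffs independently. This lets us steer an orbit in any direction, and prescribe the derivative of the flow along it, by a $C^1$-small change of the storage functions (Appendix~\ref{app:steer}).
\item For homogeneous storage functions, volume preservation yields an approximate orbit from some point $z$ to a multiple $\lambda z$ with $\lambda\ge2$ (Appendix~\ref{app:paths}).
\item We make this a true orbit along which the derivative of the flow is the identity. Scaled copies of it then carry a whole ball of initial states outward. To obtain no regret, we pass through a sequence of homogeneous storage functions that approaches $\max_aq_a$ (Appendix~\ref{app:escape}).
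\end{itemize}

\section{Conclusion}

For agents who learn from cumulative payoffs, the no-regret property forces losslessness, and in rigid games it forces recurrence. For two-agent games with at most one fully-mixed equilibrium, the class of games cannot be enlarged.

Our converse does not cover games with three or more agents, or games with a continuum of fully-mixed equilibria. Also, we prove only sublinear regret for the dynamics of Theorem~\ref{thm:escape}. We leave open whether they can be chosen to guarantee constant regret, or even to be FTRL dynamics.

\appendix
\section*{\LARGE Appendix}

\section{Volume Preservation}\label{app:volume}

If the $f_i$ are smooth, then~\eqref{eq:reduced} is divergence-free and Liouville's formula applies. In general, mollify each $f_i$. The resulting flows $\Phi^\delta_t$ preserve volume and have uniformly bounded speed. By the Arzel\`a--Ascoli theorem and uniqueness of solutions, $\Phi_t^\delta\to\Phi_t$ pointwise as $\delta\to0$. For continuous compactly supported $g$, dominated convergence gives $\int g\circ\Phi_t=\lim_\delta\int g\circ\Phi^\delta_t=\int g$. Hence $\Phi_t$ preserves volume.

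\section{Local Steering}\label{app:steer}

From now on we assume the hypotheses of Theorem~\ref{thm:escape}. Identify each $Z_i$ isometrically with $\rr^d$. Since $B$ is not a multiple of $A\trans$, we have $d\ge2$. Put
\[
J=\begin{pmatrix}0&A\\B&0\end{pmatrix},\qquad \Omega=(\rr^d\setminus\{0\})^2 .
\]
The matrix $J$ is invertible and maps $\Omega$ onto itself. A function $F$ is \emph{separable} if $F(z)=F_1(z_1)+F_2(z_2)$. An \emph{orbit of $F$} is a solution of $\dot z=X_F(z):=J\nabla F(z)$. This is~\eqref{eq:two} with $\xi=\nabla F(z)$.

Let $\calH$ be the space of matrices $\diag(H_1,H_2)$ with symmetric $d\times d$ blocks. The \emph{transition matrix} of a function $H(t)\in\calH$ is the solution of $\dot Y=JH(t)Y$ that starts at $I$. It lies in $\SL(2d)$, because $JH$ has trace zero. For $H(t)=\nabla^2F(z(t))$, it is the derivative of the flow along the orbit $z(t)$.

\begin{lemma}\label{lem:group}
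Let $v\ne0$ and $\delta>0$, and let $M\in\SL(2d)$ satisfy $Mv=v$. There is a smooth $H:[0,1]\to\calH$, vanishing near $0$ and $1$, whose transition matrix satisfies $Y(1)=M$ and $|Y(t)v-v|\le\delta$ for all $t$.
\end{lemma}

\begin{proof}
We first show that $J\calH$ generates the Lie algebra $\mathfrak{sl}(2d)$. Write
\[
U(X)=\begin{pmatrix}0&X\\0&0\end{pmatrix},\qquad V(X)=\begin{pmatrix}0&0\\X&0\end{pmatrix},\qquad C=B(A\trans)^{-1}.
\]
We have $\diag(A,I)^{-1}JH\diag(A,I)=U(H_2)+V(CA\trans H_1A)$. So it suffices to consider the Lie algebra $\mathfrak g$ generated by all $U(S)$ and $V(CS)$ with $S$ symmetric. We use the identity
\[
[[U(X),V(X')],U(X)]=2U(XX'X),
\]
which also holds with $U$ and $V$ exchanged.

Some symmetric $S_0$ makes $CS_0$ non-symmetric. Otherwise $C$ would be symmetric and commute with all symmetric matrices, and so would be scalar. Let $W\ne0$ be the skew part of $CS_0$. For symmetric $S$, the identity gives $U(SCS_0S)\in\mathfrak g$, and hence $U(SWS)\in\mathfrak g$. For $S=yy\trans+ww\trans$,
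\[
SWS=(y\trans Ww)\,(yw\trans-wy\trans).
\]
The scalar factor is nonzero on a dense set of pairs $(y,w)$. So $\mathfrak g$ contains $U(X)$ for all skew $X$, and therefore for all $X$. The exchanged identity gives $V(CXC)\in\mathfrak g$ for all $X$, and $C$ is invertible. Thus $\mathfrak g$ contains both off-diagonal blocks, and these generate $\mathfrak{sl}(2d)$.

By the Chow--Rashevskii theorem~\cite[Chapter~2]{Mon02}, it follows that for every $\delta'>0$ the products $e^{JH^k}\cdots e^{JH^1}$ with $H^l\in\calH$ and $\sum_l\|H^l\|\le\delta'$ cover a neighborhood of $I$ in $\SL(2d)$. Each factor is the transition matrix of $H^l$ times a scalar bump function of integral one. Taking $\delta'$ small proves the lemma for $M$ near $I$.

The stabilizer of $v$ is isomorphic to $\SL(2d-1)\ltimes\rr^{2d-1}$. It is connected, so it is generated by any neighborhood of its identity. Concatenating the corresponding functions $H$ proves the lemma in general. The bound $\delta$ is kept because each completed factor fixes $v$.
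\end{proof}

For distinct $y,y'\in\rr^d$, the \emph{bead} with tips $y,y'$ is the open double cone
\[
D(y,y')=\Big\{y+s(y'-y)+\nu:\ 0<s<1,\ \ \nu\perp y'-y,\ \ |\nu|<\tfrac12\min(s,1-s)\,|y'-y|\Big\}.
\]
Below, $\chi$ denotes a fixed smooth cutoff function, equal to $1$ near the origin and supported in the unit ball.

\begin{lemma}\label{lem:bead}
For every compact $K\subset\Omega$ and $\ep>0$, there is $c>0$ with the following property. Let $\xi^0\in K$, $v=J\xi^0$ and $h>0$, and let $|z'-z-hv|\le ch$. Let $F$ be separable, with $F_i$ smooth and $|\nabla F_i-\xi_i^0|\le c$ on the ball of radius $2h|v_i|$ about $z_i$. Let $M\in\SL(2d)$ satisfy $MX_F(z)=X_F(z')$. Then there is a smooth separable $\varphi$, with $\supp\varphi_i\subset D(z_i,z_i')$ and $|\nabla\varphi_i|\le\ep$, such that:
\begin{enumerate}
\item[(a)] the orbit of $F+\varphi$ from $z$ reaches $z'$ at time $h$, and its $i$-th component lies in $D(z_i,z'_i)$ for $0<t<h$;
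\item[(b)] the time-$h$ map has derivative $M$ at $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling space, time and $F$ by the same factor, we may assume $h=1$. Let $c=\eta^2$ with $\eta$ small. Constants in $O(\cdot)$ depend only on $K$ and $J$. We first design a gradient $\xi(t)$ and a Hessian $H(t)\in\calH$ along the desired orbit, subject to
\begin{equation}\label{eq:compat}
\dot\xi=HJ\xi .
\end{equation}
We then find a $\varphi$ that realizes them. For $w\ne0$, the symmetric matrix
\[
\Lambda(w,g)=\frac{gw\trans+wg\trans}{|w|^2}-\frac{\inner gw\,ww\trans}{|w|^4}
\]
is linear in $g$ and maps $w$ to $g$. So for any $\xi(t)\in\Omega$, the \emph{default} choice $H_i=\Lambda((J\xi)_i,\dot\xi_i)$ solves~\eqref{eq:compat}.

\emph{Step 1: the two ends.}
Let $z^-$ and $z^+$ be the orbits of $F$ with $z^-(0)=z$ and $z^+(1)=z'$. On $[0,1]$, both equal $z+tv+O(\eta^2)$. Choose a smooth $\xi(t)=\xi^0+O(\eta^2)$ that equals $\nabla F(z^-(t))$ on $[0,\frac15]$, $\xi^0$ on $[\frac25,\frac35]$, and $\nabla F(z^+(t))$ on $[\frac45,1]$.

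On the two outer intervals, $\nabla^2F(z^\pm(t))$ also solves~\eqref{eq:compat}. Blending it with the default choice gives a smooth solution $H$ that equals $\nabla^2F(z^-)$ on $[0,\frac16]$, vanishes on $[\frac25,\frac35]$, and equals $\nabla^2F(z^+)$ on $[\frac56,1]$. In Steps 2 and 3 we alter $(\xi,H)$ on four fixed disjoint subintervals of $(\frac25,\frac35)$.

\emph{Step 2: the derivative.}
Let $M_-$ and $M_+$ be the transition matrices over $[0,\frac25]$ and $[\frac35,1]$. By~\eqref{eq:compat}, $J\xi$ solves the same linear equation as the transition matrix. Hence $M_-X_F(z)=v$ and $M_+v=X_F(z')$, so $M_+^{-1}MM_-^{-1}$ fixes $v$. Apply Lemma~\ref{lem:group} to this matrix with $\delta=\eta^2$. On the first subinterval, use the resulting $H$, suitably reparametrized, together with $\xi=J^{-1}Yv$. Then~\eqref{eq:compat} still holds, and the transition matrix over $[0,1]$ is $M$.

\emph{Step 3: the endpoint and the payoffs.}
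A \emph{pulse} replaces $\xi^0$ by $\xi^0+\omega(t)g$, where $\omega$ is a smooth scalar function supported in one subinterval, and uses the default $H$. This $H$ is $\dot\omega$ times a function of $\omega$. So the transition matrix during the pulse is a function of $\omega(t)$, and returns to $I$ at its end. Pulses therefore do not affect Step 2. We use three of them to achieve
\begin{equation}\label{eq:moments}
\int_0^1J\xi\dd t=z'-z,\qquad \int_0^1\inner{\xi_i}{(J\xi)_i}\dd t=F_i(z_i')-F_i(z_i)\quad(i=1,2).
\end{equation}
One pulse with $\int\omega=1$ and $g=O(\eta^2)$ gives the first equation. The other two equations then hold up to $O(\eta^2)$.

Since $A\trans$ and $B$ are linearly independent, we can fix $g^1,g^2\in\rr^{2d}$ such that the vectors
\[
\big(\inner{g_1^k}{Ag_2^k},\ \inner{g_2^k}{Bg_1^k}\big),\qquad k=1,2,
\]
form a basis of $\rr^2$. Take two pulses with $\int\omega=0$, $\int\omega^2=1$ and $g=(\eta g_1^k,\theta_kg_2^k)$. They leave the first integral in~\eqref{eq:moments} unchanged. The $k$-th of them adds $\eta\theta_k$ times the $k$-th basis vector to the pair of remaining integrals. So~\eqref{eq:moments} can be solved with $\theta_k=O(\eta)$. Now $\xi=\xi^0+O(\eta)$ throughout.

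\emph{Step 4: realization.}
Put $z(t)=z+\int_0^tJ\xi$. It agrees with $z^-$ on $[0,\frac15]$ and with $z^+$ on $[\frac45,1]$. Since $\dot z_i=z_i'-z_i+O(\eta)$, its components stay in the beads for $0<t<1$. Fix $i$ and define
\[
w(t)=\xi_i(t)-\nabla F_i(z_i(t)),\qquad e(t)=\int_0^t\inner{w}{\dot z_i},\qquad \Gamma(t)=H_i(t)-\nabla^2F_i(z_i(t)).
\]
All three vanish outside $[\frac16,\frac56]$; for $e$ this uses~\eqref{eq:moments}. Moreover $w,e,\dot e=O(\eta)$ and $\dot w=\Gamma\dot z_i$.

Each point $y$ of the bead can be written uniquely as $z_i(t)+\nu$ with $\nu\perp z_i'-z_i$. Here $t$ and $\nu$ are smooth functions of $y$ with first derivatives $O(1)$. With $\rho_0=|z_i'-z_i|/20$ and $0<\rho<\rho_0$, let
\[
\varphi_i(y)=\chi(\nu/\rho_0)\,e(t)+\chi(\nu/\rho)\Big(\inner{w(t)}\nu+\tfrac12\inner\nu{\Gamma(t)\nu}\Big).
\]
For small $\eta$ this has compact support in the bead, because $\frac1{20}<\frac1{12}$. Extend it by zero. Its gradient is $O(\eta)$ plus terms that tend to zero uniformly with $\rho$. So $|\nabla\varphi_i|\le\ep$ if we take first $\eta$ and then $\rho$ small.

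Along the curve, the derivatives of $\varphi_i$ in $\nu$ and in $t$ show that $\nabla\varphi_i=w$. Differentiating this gives $\nabla^2\varphi_i\,\dot z_i=\Gamma\dot z_i$. The symmetric forms $\nabla^2\varphi_i$ and $\Gamma$ also agree on $(z_i'-z_i)^\perp$, so they are equal. Thus $F+\varphi$ has gradient $\xi(t)$ and Hessian $H(t)$ at $z(t)$. This proves (a) and (b).
\end{proof}

\section{Expanding Approximate Orbits}\label{app:paths}

A \emph{background} is a separable function $F$, smooth on $\Omega$, whose gradient ranges in a compact subset of $\Omega$. A \emph{$c$-path} of $F$ is a piecewise smooth $\gamma:[0,T]\to\Omega$, with $T>0$, such that $\sup_t|\dot\gamma-X_F(\gamma)|<c$.

For $s>0$, \emph{scaling by $s$} replaces $F$ by $sF(\cdot/s)$ and $\gamma$ by $s\gamma(\cdot/s)$. It preserves orbits, $c$-paths and the range of the gradient. A background is \emph{homogeneous} if scaling leaves it unchanged.

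\begin{lemma}\label{lem:paths}
Let $G$ be a homogeneous background, and let $F$ be a background with $F_i=G_i$ outside a bounded set for $i=1,2$. For every $z^0\in\Omega$ and $c>0$, there is $z^*\in\Omega$ such that:
\begin{enumerate}
\item[(a)] a $c$-path of $G$ leads from $z^*$ to $\lambda z^*$, for some $\lambda\in\{2,4,8,\dots\}$;
\item[(b)] a $c$-path of $F$ leads from $z^0$ to $2^nz^*$, for infinitely many $n\in\mathbb N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The local flow $\Phi_t$ of $X_F$ on $\Omega$ preserves volume, and its speed is bounded by some $V$.

\emph{Step 1: almost every orbit exists for all $t\ge0$.}
An orbit can only end by reaching $\Sigma=\rr^{2d}\setminus\Omega$. Fix $T$, and let $S$ be the set of points with norm at most $T$, and distance at least $1/T$ from $\Sigma$, that reach $\Sigma$ by time $T$. For $\eta<1/T$, each such orbit spends time at least $\eta/V$ in the $\eta$-neighborhood of $\Sigma$, inside a fixed ball. That region has volume $O(\eta^d)$. By Fubini's theorem and volume preservation, $\vol(S)\,\eta/V\le T\cdot O(\eta^d)$. Since $d\ge2$, we get $\vol(S)=0$.

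\emph{Step 2: the reachable set is unbounded.}
Let $\calR$ be the set of endpoints of $c$-paths of $F$ from $z^0$. It is nonempty and open. Suppose it is bounded. As $\Omega$ is connected, $\calR$ has a boundary point $y\in\Omega$. Choose $\tau>0$ such that $\Phi_{-\tau}$ is defined near $y$.

The map $\Phi_\tau$ sends almost all of $\calR$ into $\calR$ and preserves volume, so its image is dense in $\calR$. Take $y^k\in\calR$ with $\Phi_\tau(y^k)\to y$. The orbit segments from $y^k$ converge to the segment ending at $y$. For large $k$, the curve
\[
t\mapsto\Phi_t(y^k)+\tfrac t\tau\big(y-\Phi_\tau(y^k)\big),\qquad 0\le t\le\tau,
\]
is therefore a $c$-path from $y^k$ to $y$. So $y\in\calR$, contradicting openness.

\emph{Step 3: both components can be made large.}
We claim that $\calR$ contains arbitrarily large points with $\min_i|z_i|\ge\kappa|z|$, where $\kappa>0$ does not depend on $z^0$. Take a large $z\in\calR$ whose orbit exists forever, say with $|z_2|\ge|z_1|$. Follow it for time $\tau|z_2|$, where $\tau$ is a small constant.

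The second component moves by at most $\tau V|z_2|$. Since $\nabla G_2$ is continuous, nonzero and homogeneous of degree zero, the velocity $A\nabla G_2$ of the first component changes by at most half its initial length. So the first component moves by at least a constant multiple of $|z_2|$. One of the two ends of this orbit segment has the claimed property. The same argument applies to $G$ in place of $F$, and we choose $\kappa$ to work for both.

\emph{Step 4: closing up.}
The set $\{z:1\le|z|\le2,\ \min_i|z_i|\ge\kappa|z|\}$ is compact in $\Omega$. Each of its points has a neighborhood from which $c$-paths of $G$ lead to a common target, inside a compact subset of $\Omega$. Such paths are obtained by perturbing a short orbit segment. Take a finite subcover, with targets $y^1,\dots,y^l$.

When scaled by large factors, these paths are also $c$-paths of $F$. By Step 3, some target $y^k$ therefore satisfies $2^ny^k\in\calR$ for infinitely many $n$. Applying this conclusion to $G$, a $c$-path of $G$ leads from each target to $2^n$ times some target, with $n\ge1$. Iterating from $y^k$, some target $z^*$ must repeat, which gives (a). Large scalings of the path from $y^k$ to a multiple of $z^*$ are $c$-paths of $F$, which gives (b).
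\end{proof}

\section{Proof of Theorem~\ref{thm:escape}}\label{app:escape}

Let $P_i\subset Z_i$ be the interior of $\Delta^{n_i}-x_i^*$. It is convex and contains $0$. Its support function $N_i(y)=\max_ay_a-\inner{x_i^*}y$ is positive for $y\ne0$. We shall construct a smooth separable $L$ such that $\nabla L_i\in P_i$ everywhere,
\begin{equation}\label{eq:radial}
\inner{\nabla L_i(y)}{y/|y|}-N_i(y/|y|)\to0\qquad\text{as }|y|\to\infty,
\end{equation}
and both components tend to infinity along all orbits of $L$ from some open ball.

This suffices. Put $E_i(q)=L_i(\Pi q)+\inner{x_i^*}q$. Then $f_i=\nabla E_i$ is smooth and fully mixed, and~\eqref{eq:two} becomes $\dot z=X_L(z)$. Integrating~\eqref{eq:radial} along rays gives $L_i(y)=N_i(y)+o(|y|)$. Hence $E_i$ satisfies~\eqref{eq:asymptotic}, and the dynamics are no-regret. Finally, if a ball of radius $\rho$ about $\xi$ lies in $P_i$, then $\inner\xi e\le N_i(e)-\rho$ for all unit vectors $e$. So~\eqref{eq:radial} forces $x_i$ to the boundary as $|z_i|\to\infty$.

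\paragraph{Step 1: Backgrounds.}
Every convex body is a Hausdorff limit of convex bodies whose support functions are smooth off the origin~\cite[Section~3.4]{Sch14}. Apply this to slightly shrunken copies of $\overline{P_i}$. We obtain homogeneous backgrounds $G^0,G^1,\dots$ such that $\nabla G_i^j$ ranges in a compact convex subset of $P_i$, $G_i^j\ge N_i/2$, and $G_i^j\to N_i$ uniformly on the unit sphere. For $j\ge1$, let
\[
F_i^j(y)=G_i^{j-1}(y)+\theta_j(\log|y|)\big(G_i^j(y)-G_i^{j-1}(y)\big),
\]
where $\theta_j$ rises smoothly from $0$ to $1$ on a bounded interval. Thus $F_i^j$ equals $G_i^{j-1}$ on the inner side of a closed spherical shell $S_j$, and $G_i^j$ on its outer side.

Up to an error $O(\sup|\theta_j'|)$, the gradient of $F_i^j$ is a convex combination of $\nabla G_i^{j-1}$ and $\nabla G_i^j$. Also $\inner{\nabla G_i^j(y)}y=G_i^j(y)$. Hence, if the $\theta_j$ rise slowly enough, $\nabla F_i^j$ ranges in a compact subset of $P_i\setminus\{0\}$, and
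\begin{equation}\label{eq:radialj}
\sup_{y\ne0}\big|\inner{\nabla F^j_i(y)}{y/|y|}-N_i(y/|y|)\big|\to0\qquad\text{as }j\to\infty.
\end{equation}
Translating $\theta_j$ only scales $F^j$, so it affects neither property.

Choose $\ep_j\in(0,1/j)$ such that the closed $\ep_j$-neighborhood $K_i^j$ of the range of $\nabla F_i^j$ lies in $P_i\setminus\{0\}$. This range includes the ranges of $\nabla G_i^{j-1}$ and $\nabla G_i^j$. Let $\bar c_j$ be the constant of Lemma~\ref{lem:bead} for $K^j=K_1^j\times K_2^j$ and $\ep_j/2$.

The constants in $O(c_j)$ below depend only on $J$. We fix $c_j>0$ so small that each such term is below $\min(\bar c_j,\ep_j)/2$. We also require that an error of this size turns each component of $J\xi$, for $\xi\in K^j$, by an angle less than $\pi/16$.

\paragraph{Step 2: Loops and Bridges.}
Apply Lemma~\ref{lem:paths} first with $F=G=G^1$, and then with $(F,G)=(F^j,G^j)$ for $j\ge2$. We obtain points $z^j\in\Omega$, numbers $\lambda_j,\lambda_j'\in\{2,4,8,\dots\}$, and the following paths:
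\begin{itemize}
\item a \emph{loop} $\ell_j$ for $j\ge1$, which is a $c_j$-path of $G^j$ from $z^j$ to $\lambda_jz^j$;
\item a \emph{bridge} $\beta_j$ for $j\ge2$, which is a $c_j$-path of $F^j$ from $z^{j-1}$ to $\lambda_j'z^j$.
\end{itemize}
Before choosing $\beta_j$, we translate $\theta_j$ so that both components of $\ell_{j-1}$ lie on the inner side of $S_j$. We take $\lambda'_j$ so large that both components of $\lambda_j'\ell_j$ lie on its outer side.

Call $\ell_1,\beta_2,\ell_2,\beta_3,\dots$ the \emph{arcs}. Two arcs are \emph{adjacent} if they are consecutive in this list. For each arc $\alpha$, fix a compact neighborhood $\calC_\alpha\subset\rr^d\setminus\{0\}$ of its two components. Choose these so that $\calC_{\ell_{j-1}}$ and $\lambda_j'\calC_{\ell_j}$ still lie on the inner and outer sides of $S_j$. All later changes associated with $\alpha$ take place in the interior of $\calC_\alpha$.

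Given positive integers $k_1,k_2,\dots$, we assemble an infinite path from $z^1$. It consists of $k_1$ copies of $\ell_1$, then $\beta_2$, then $k_2$ copies of $\ell_2$, and so on. Each copy, called a \emph{piece}, is scaled by a power of two so that it starts where the previous piece ends.

If $s_j$ is the scale of the piece $\beta_j$, then $s_{j+1}=s_j\lambda_j'\lambda_j^{k_j}$. The copies of $\calC_{\ell_j}$ lie between the shells $s_jS_j$ and $s_{j+1}S_{j+1}$; here and below, there is no inner shell when its index is $1$. We take each $k_j$ large enough that the following hold:
\begin{itemize}
\item the shells $s_jS_j$ tend to infinity;
\item the sets $s_j\calC_{\beta_j}$ are pairwise disjoint;
\item $s_j\calC_{\beta_j}$ lies between $s_{j-1}S_{j-1}$ and $s_{j+1}S_{j+1}$.
\end{itemize}
Then two pieces have disjoint neighborhoods unless their arcs are equal or adjacent. The $k_j$ will be fixed in Step 5. The choices in Steps 3 and 4 do not depend on them.

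\paragraph{Step 3: Crossings.}
A change of $L_i$ near a point affects every passage of $z_i$ near that point, so we must control the intersections of each component. Let $Q$ be the compact $d$-manifold obtained from $\rr^d\setminus\{0\}$ by identifying $y$ with $2y$. The \emph{$i$-th trace} of an arc is the image of its $i$-th component in $Q$.

By mollifying velocities we may assume the arcs are smooth. Their traces are immersed, by the choice of $c_j$. The conditions of Step 2 survive $C^1$-small changes of the arcs and of the points $z^j$ that keep the relations between endpoints. By transversality, we may therefore assume the following for each arc and each $i$.
\begin{itemize}
\item At the common endpoints prescribed in Step 2, the ends of the $i$-th traces have pairwise non-parallel tangents.
\item Apart from these endpoints, the $i$-th trace meets itself and the $i$-th traces of adjacent arcs only in finitely many transversal double points, at interior times. We call these \emph{crossings}. There are none if $d\ge3$.
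\item No time is a crossing time for both agents.
\end{itemize}
Each condition is generic and involves finitely many arcs, so by Baire's theorem all can be imposed together.

We now make each arc a true orbit near its crossing times. Let $\alpha$ be an arc of index $j$ with background $F$, and let $t_0$ be a crossing time, say for agent 1. No other strand passes through $y_0=\alpha_2(t_0)$. Choose a small closed ball about $y_0$, of radius $\rho$, that embeds in $Q$. We require that it meets the second trace of $\alpha$ only in a short subarc, and misses the second traces of adjacent arcs. We also take the balls of the same agent to be disjoint in $Q$ when their arcs are equal or adjacent. Add to $F_2$ the \emph{bump}
\[
\chi\big((y-y_0)/\rho\big)\,\inner g{y-y_0},\qquad g=A^{-1}\dot\alpha_1(t_0)-\nabla F_2(y_0)=O(c_j).
\]
Its gradient is $O(c_j)$, independently of $\rho$.

Let $\zeta$ be the orbit of the new function with $\zeta(t_0)=\alpha(t_0)$. By the choice of $g$, it satisfies $\dot\zeta_1(t_0)=\dot\alpha_1(t_0)$. Replace $\alpha$ by
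\[
\alpha(t)+\chi\big((t-t_0)/\tau\big)\big(\zeta(t)-\alpha(t)\big)
\]
with $\tau$ small. The velocity changes by $O(c_j)$. The first component keeps its value at $t_0$ and changes by $o(1)$ in $C^1$ as $\tau\to0$, so its crossings stay the same. The second component changes only inside the ball, where it remains strictly monotone in a fixed direction. So no new crossing appears.

After all crossing times have been treated, each arc is an $O(c_j)$-path of its background plus its bumps. Near each crossing time it is a true orbit.

\paragraph{Step 4: True Orbits.}
On each arc, retain a short orbit segment around each crossing time. Subdivide the rest into short time steps $[t,t+h]$. For a fine subdivision, Lemma~\ref{lem:bead} applies to every step, with $z=\alpha(t)$, $z'=\alpha(t+h)$, $F$ the background plus bumps, and $\xi^0=\nabla F(z)$.

We claim that the subdivisions can be chosen so fine that, in the assembled path, each bead of agent $i$ is disjoint from:
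\begin{itemize}
\item all other beads of agent $i$;
\item the $i$-th components of all subdivision points and retained segments;
\item the bump supports of agent $i$ that belong to other pieces.
\end{itemize}
By Step 2, only equal or adjacent arcs matter. The last item follows from the choice of the balls, since beads lie within $O(h)$ of their traces.

For the first two items, take a point on the subdivided part of a trace, other than an endpoint of the arc. A small neighborhood of it in $Q$ contains only one strand, whose velocity stays within angle $\pi/4$ of a fixed vector $e$. The half-angle of a bead is $\arctan\frac12<\pi/4$. So on each bead of this strand, $\inner e\cdot$ takes values strictly between its values at the tips. This separates the beads from one another, and from the subdivision points and retained segments.

The same argument applies in $\rr^d$ at a junction of the assembled path. At most one piece arrives there and exactly one leaves, and both directions are within $\pi/16$ of the $i$-th component of $X_{G^j}(z^j)$. Other junctions that are copies of $z^j$ differ from this one by a factor of at least two. The claim now follows by compactness, as each arc has at most two adjacent arcs.

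Apply Lemma~\ref{lem:bead} to every step, for the moment with any admissible $M$. Let $\varphi^\alpha$ be the sum of the bumps and bead perturbations of $\alpha$. Then $|\nabla\varphi_i^\alpha|\le\ep_j$, and $\varphi^\alpha$ vanishes near the endpoints of $\alpha$. These endpoints are joined by a true orbit $\hat\alpha$ of the background plus $\varphi^\alpha$.

For each loop $\ell_j$, we revise the choice of $M$ in one step, say from $z$ to $z'$. Let $M_1$ and $M_2$ be the derivatives of the flow along $\hat\ell_j$ before and after this step. By the claim, they do not depend on the perturbation used in this step. Since $X_{G^j}(z^j)=X_{G^j}(\lambda_jz^j)$, the matrix $M=M_2^{-1}M_1^{-1}\in\SL(2d)$ maps the velocity at $z$ to the velocity at $z'$. So it is admissible. With this choice, the derivative of the flow along the whole of $\hat\ell_j$ is the identity.

\paragraph{Step 5: Assembly.}
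Let $\bar L_i$ equal $F_i^j$ scaled by $s_j$ on the shell $s_jS_j$, and $G_i^j$ between this shell and the next. Inside the first shell let it equal $G_i^1$, smoothed at the origin as follows. Replace $G_i^1$ by $\vartheta\circ G_i^1$, where $\vartheta$ is smooth, is constant near $0$, has $0\le\vartheta'\le1$, and equals the identity beyond a tiny threshold. The gradient remains in $P_i$, and no piece is affected.

Let $L$ be $\bar L$ plus the scaled copy of $\varphi^\alpha$ for every piece. This sum is locally finite, and for each agent its terms have disjoint supports. So $L$ is smooth, and $\nabla L_i\in P_i$ by the choice of $\ep_j$. Property~\eqref{eq:radial} follows from~\eqref{eq:radialj} and $\ep_j\to0$.

By the claim in Step 4, the components of a copy of $\hat\alpha$ miss the compact supports that belong to all other pieces. For equal or adjacent arcs, only finitely many ratios of scales allow the neighborhoods of two pieces to meet. Hence $\hat\alpha$ has a neighborhood $U_\alpha\subset\calC_\alpha\times\calC_\alpha$, independent of the piece and of the $k_j$, with the following property. On each scaled copy of $U_\alpha$, the function $L$ equals the correspondingly scaled sum of the background of $\alpha$ and $\varphi^\alpha$.

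Let $\Psi_j$ be the flow map of $G^j+\varphi^{\ell_j}$ over the duration of $\hat\ell_j$, followed by division by $\lambda_j$. It fixes $z^j$, and its derivative there is $I/\lambda_j$, with $\lambda_j\ge2$. So there is an open ball $O_j$ about $z^j$ whose orbits stay in $U_{\ell_j}$ for this duration, and on which
\[
|\Psi_j(z)-z^j|\le\tfrac23\,|z-z^j| .
\]
By continuity, $z^j$ also has a neighborhood $O_j'$ whose orbits under $F^{j+1}+\varphi^{\beta_{j+1}}$ stay in $U_{\beta_{j+1}}$ for the duration of that bridge, and end in $\lambda_{j+1}'O_{j+1}$. Finally, fix each $k_j$ so large that the requirements of Step 2 hold and $\Psi_j^{k_j}(O_j)\subset O_j'$.

By induction, every orbit of $L$ that starts in $O_1$ runs through the scaled neighborhoods $U_\alpha$ of all the pieces, in order. Both of its components therefore eventually stay outside each shell $s_jS_j$. Its speed is bounded, so the pieces account for all $t\ge0$. Hence both components tend to infinity, as required. \qed

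\end{document}
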